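# Limits on Model Error in Sparse Packetized Predictive Control Over Channels with Data Loss

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper studies how far the stability guarantees of sparse packetized predictive control (PPC) for disturbed plants extend to an inexact prediction model. The plant is linear, single-input and reachable. It has spectral radius $\rho$, simple unstable poles $\lambda_1,\dots,\lambda_p$, and no pole on the unit circle. The channel may lose $N-1$ packets in a row. We seek the largest constant error in the state matrix under which the known state bound survives with a transient that is uniform in $N$. For unstructured errors and plant order at least two, the answer has order $\rho^{-N}$. For errors that move only the poles, and packets with at most $s\ge p$ nonzero entries, it has order $\beta_s^{-N}$, where $\beta_s$ is the minimum of $\max_i|\lambda_i|^{1/m_i}$ over positive integers with $\sum_i m_i\le s$. Memoryless policies meet a second barrier, set by the multiple zeros of power series with bounded coefficients. This barrier is attained when $p=1$ or $\rho\ge2$. For nearly linear memoryless policies, which include $\ell^1$-$\ell^2$ PPC, boundedness of the trajectories alone forces both limits on pole errors, up to polynomial factors and outside a countable set of values of $\rho$.

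## I. Introduction

In a networked control system, lost data leave the plant without feedback for intervals of unknown length [1]. Packetized predictive control (PPC) bridges these intervals by sending a list of future inputs, which the actuator keeps in a buffer. Its robustness to disturbances is analyzed in [2], [3], and ways of lowering its bandwidth are still being developed [4].

Sparse PPC makes most entries of each packet zero. In [5], such packets are obtained from $\ell^2$-constrained $\ell^0$ optimization or from $\ell^1$-$\ell^2$ optimization, and stability is proved for undisturbed plants. Barforooshan, Nagahara and Østergaard [6] show that both designs remain practically stable under bounded disturbances of any magnitude; see also [7]. The analysis in [6] assumes that the state matrix is known exactly. An error in this matrix acts as a disturbance proportional to the state, which is not covered.

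Model errors have been treated in neighboring settings. These include hands-off control with polytopic uncertainty [8], model-based networked control [9], and uncertain plants under data-rate and loss constraints [10]. Without a network, some compact sets of plants can be stabilized by dynamic feedback but not by static feedback [11]. The idea closest to our constructions is robust input shaping [12], where extra impulses cancel the derivatives of a residual vibration with respect to its frequency. We know of no earlier result that determines the model error PPC can tolerate as a function of dropout length and packet sparsity.

In this paper, we determine how far the guarantee of [6] extends to constant model errors. We consider reachable single-input plants with $p\ge1$ simple unstable poles, no pole on the unit circle, and spectral radius $\rho$. The first three contributions require a state bound of the form obtained in [6], with constants independent of the packet length $N$.

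1. The $\ell^0$ design of [6] tolerates errors of order $\rho^{-N}$. For unstructured errors and plant order at least two, no policy does better.
2. For errors that move only the poles, the best order with $s\ge p$ nonzero entries per packet is exactly $\beta_s^{-N}$, with $\beta_s$ given by (7). It is attained without acknowledgments by a policy with memory.
3. Memoryless policies cannot exceed the order $\rho^{-N/\mu}$, however dense their packets are. The integer $\mu$ is determined by constants studied by Beaucoup, Borwein, Boyd and Pinner [13]. The bound is attained if $p=1$ or $\rho\ge2$. In the latter case $\mu=1$, so the $\ell^0$ design of [6] is order-optimal among memoryless policies.
4. For memoryless policies at bounded distance from a linear map, the transient requirement can be dropped, at the cost of polynomial factors and of countably many exceptional values of $\rho$. This covers the $\ell^1$-$\ell^2$ design with arbitrary weights.

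Section II fixes the notation. Section III formulates the problem and treats unstructured errors. Sections IV and V study policies with and without memory, and Section VI treats $\ell^1$-$\ell^2$ PPC. Section VII gives examples, and Section VIII concludes.

## II. Notation

We write $\mathbb N=\{1,2,\dots\}$ and $\mathbb N_0=\mathbb N\cup\{0\}$. The Euclidean norm and its induced matrix norm are denoted by $\|\cdot\|$, and $\|x\|_P\triangleq\sqrt{x^\top Px}$ for $P>0$. The transpose $^\top$ involves no conjugation. A sequence is *$s$-sparse* if it has at most $s$ nonzero entries; $s=\infty$ means no restriction. Finite sequences are extended by zeros.

Both $a\lesssim b$ and $a=O(b)$ mean that $|a|\le cb$ for all large $N$. The constant $c$ may depend on the nominal plant, on $s$, and on the sequence of policies or packets under discussion. It does not depend on $N$, time, the state, the disturbance bound, the model error or the dropouts.

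## III. PPC for Disturbed Plants with Model Errors

Consider the plant
$$x(k+1)=(A+\Delta)x(k)+Bu(k)+w(k),\qquad k\in\mathbb N_0, \tag{1}$$
where $x(k)\in\mathbb R^n$, $u(k)\in\mathbb R$ and $\|w(k)\|\le W_m$. The real matrix $\Delta$ is constant and unknown to the controller. The setting of [6] is $\Delta=0$.

**Assumption III.1.** The pair $(A,B)$ is reachable, and $A$ has no eigenvalue on the unit circle. Its eigenvalues outside the circle, $\lambda_1,\dots,\lambda_p$ with $p\ge1$, are simple, and $\rho\triangleq|\lambda_1|\ge\dots\ge|\lambda_p|$.

At time $k$ the controller sends a packet $U(k)=[U_0(k),\dots,U_{N-1}(k)]^\top$.

**Assumption III.2.** Packets are received at times $0=t_0<t_1<\cdots$ with $t_{j+1}-t_j\le N$. The actuator applies $u(t_j+l)=U_l(t_j)$ for $0\le l<t_{j+1}-t_j$.

Both assumptions hold throughout. A *policy* computes $U(k)$ deterministically from $x(0),\dots,x(k)$. It is *$s$-sparse* if all its packets are. It is *memoryless* if $U(k)=U(x(k))$ for a fixed map $U$, as in both designs of [6]. No continuity is required.

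We consider the error sets
$$\mathcal F(\delta)\triangleq\{\Delta:\|\Delta\|\le\delta\},\qquad \mathcal P(\delta)\triangleq\{\Delta\in\mathcal F(\delta):\Delta A=A\Delta\}.$$
The elements of $\mathcal P(\delta)$ are called *pole errors*. For a plant in diagonal form, they shift the poles and leave the mode shapes unchanged. The two sets coincide when $n=1$.

By reachability, we can choose left eigenvectors with $v_i^\top A=\lambda_iv_i^\top$ and $v_i^\top B=1$. Put $y_i\triangleq v_i^\top x$ and $y\triangleq[y_1,\dots,y_p]^\top$. Since $\lambda_i$ is simple, every $\Delta\in\mathcal P(\delta)$ gives
$$y_i(k+1)=\tilde\lambda_iy_i(k)+u(k)+v_i^\top w(k),\qquad|\tilde\lambda_i-\lambda_i|\le\delta. \tag{2}$$

Let $j(k)$ be the number of receptions before time $k$.

**Definition 1.** A sequence of policies, one for each $N$, *tolerates* error sets $\mathcal E_N$ if there are $C<\infty$ and $\varphi\in(0,1)$, independent of $N$, and finite numbers $b_N\ge0$ such that, for all large $N$,
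$$\|x(k)\|\le C\varphi^{j(k)}\|x(0)\|+C\rho^NW_m+b_N \tag{3}$$
holds for all $k$, $x(0)$, $W_m$ and $\Delta\in\mathcal E_N$, and all admissible disturbances and dropouts.

The estimate behind [6, Theorem 1] has this form, with $\Delta=0$ and $b_N=0$. The arbitrary offset $b_N$ accommodates dead zones such as that of $\ell^1$-$\ell^2$ PPC. The factor $\rho^N$ cannot be lowered, because $w(0)$ may go unanswered until time $N$.

For a memoryless policy, define the nominal predictions by $\tilde x_0=x$ and $\tilde x_{l+1}=A\tilde x_l+BU_l(x)$.

**Theorem 1.**

(a) *Suppose that memoryless policies satisfy $\|\tilde x_l\|_P\le\varphi_0\|x\|_P$ for all $x$ and $1\le l\le N$, with $P>0$ and $\varphi_0<1$ independent of $N$. Then they tolerate $\mathcal F(\kappa\rho^{-N})$ for some $\kappa>0$, with $b_N=0$.*

(b) *If $n\ge2$ and a sequence of policies tolerates $\mathcal F(\delta_N)$, then $\delta_N=O(\rho^{-N})$.*

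*Proof.* (a) The eigenvalues of modulus $\rho$ are simple, so $A$ has induced norm $\rho$ in some vector norm. Hence $\|(A+\Delta)^l\|\lesssim\rho^l$ for $l\le N$ and $\|\Delta\|\le\rho^{-N}$. The prediction error $e_l=x(t_j+l)-\tilde x_l$ satisfies $e_0=0$ and
$$e_{l+1}=(A+\Delta)e_l+\Delta\tilde x_l+w(t_j+l).$$
Thus $\|e_l\|\lesssim\rho^N(\|\Delta\|\,\|x(t_j)\|+W_m)$. For small $\kappa$ and $t_j<k\le t_{j+1}$, it follows that
$$\|x(k)\|_P\le\tfrac{1+\varphi_0}{2}\|x(t_j)\|_P+O(\rho^NW_m).$$
Iterating this inequality gives (3).

(b) Take a unit vector $\bar x\perp B$ and set $T=I+\theta B\bar x^\top$ for $0\le\theta\le1$. Then $T^{-1}=I-\theta B\bar x^\top$, $TB=B$ and $\|T^{-1}AT-A\|\le c\theta$ for a constant $c>0$. Choose $\theta=\min\{1,\delta_N/c\}$.

Let $w=0$, $t_1=N$ and $x(0)=R\bar x$ with $R=\max\{1,b_N\}$. The plants with state matrices $A$ and $T^{-1}AT$ receive the same first packet. Their respective states $x$ and $x'$ therefore satisfy
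$$Tx'(N)-x(N)=\theta RA^NB.$$
By (3), the left side is $O(R)$. Multiplying by $v_1^\top$ gives $\theta\rho^N\lesssim1$. ∎

**Remark 1.** The $\ell^0$ design of [6], tuned as in its simulation example, satisfies the hypothesis of (a); see [6, Lemma 5 and the proof of Theorem 1] with $W_m=0$. A $p$-sparse linear policy does so too. Take a gain $F_0$ that vanishes on the stable subspace and moves the unstable poles to the origin. Set $U_l(x)=F_0(A+BF_0)^lx$, and obtain $P$ from a Lyapunov equation for $A+BF_0$.

We now turn to pole errors. All our converse results use only the undisturbed plants with state matrix $e^\theta A$. For a state $x$ and an input sequence $u$, define
$$f_i(\theta)\triangleq v_i^\top x+\sum_{l\ge0}u_l\,(e^\theta\lambda_i)^{-l-1}. \tag{4}$$
If a whole packet $u$ is applied to such a plant from the state $x$, then
$$y_i(N)=(e^\theta\lambda_i)^Nf_i(\theta). \tag{5}$$
Given $\delta_N>0$, put
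$$\eta_N\triangleq\min\{1/N,\ \delta_N/(2\|A\|)\}. \tag{6}$$
Then $e^\theta A-A\in\mathcal P(\delta_N)$ for $0\le\theta\le\eta_N$. We call these the *test plants*. An exponentially small upper bound on $\eta_N$ gives a bound of the same order on $\delta_N$.

**Lemma 1.** *Let holomorphic functions $f^N$ converge uniformly to $f$ near $0$. If $\max_{0\le\theta\le\eta_N}|f^N(\theta)|=o(\eta_N^{m-1})$ for some $m\in\mathbb N$, then $f$ has a zero of order at least $m$ at $0$.*

*Proof.* Fix $j<m$. Take the $j$-th forward difference of $f^N$ at $0$ with step $\eta_N/m$, and divide it by $(\eta_N/m)^j$. By hypothesis, this quotient tends to zero. It is also a weighted average of the $j$-th derivative of $f^N$ over $[0,\eta_N]$, so it tends to $f^{(j)}(0)$. ∎

**Lemma 2.** *Let $\delta_N\to0$ and $\varphi_0\in(0,1)$. Suppose that, for all $\Delta\in\mathcal P(\delta_N)$, the closed loop satisfies*
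$$\|y(k)\|+|u(k)|\lesssim\varphi_0^{j(k)}\|x(0)\|+\rho^NW_m.$$
*Then the policies tolerate $\mathcal P(\delta_N)$ with $b_N=0$.*

*Proof.* A pole error preserves the stable and unstable subspaces of $A$. For large $N$, the matrix $A+\Delta$ contracts the stable subspace by a factor $\alpha<1$ in a fixed norm. Choose $\varphi\in(\max\{\alpha,\varphi_0\},1)$. Since $j(k)-j(l)\le k-l$, we have $\alpha^k\le\varphi^{j(k)}$ and
$$\sum_{l<k}\alpha^{k-1-l}\varphi^{j(l)}\lesssim\varphi^{j(k)}.$$
Variation of constants now bounds the stable component of $x(k)$ as in (3). The unstable component is $O(\|y(k)\|)$. ∎

## IV. Sparse PPC with Memory

For an integer $s\ge p$, define
$$\beta_s\triangleq\min\Big\{\max_i|\lambda_i|^{1/m_i}:\ m\in\mathbb N^p,\ \sum_im_i\le s\Big\}. \tag{7}$$

Let $m\in\mathbb N^p$. A finitely supported real input $u$ is *$m$-flat for $x$* if each $f_i$ in (4) has a zero of order at least $m_i$ at $0$. Equivalently, for every $i$,
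$$\sum_lu_l(l+1)^j\lambda_i^{-l-1}=\begin{cases}-v_i^\top x,&j=0,\\0,&1\le j<m_i.\end{cases} \tag{8}$$
These are derivative constraints of the kind used in [12]. We first show that no choice of support, even one adapted to the state, can save an entry at every state.

**Lemma 3.** *Let $m\in\mathbb N^p$ and $\sigma=\sum_im_i$.*

(a) *There is a state for which every $m$-flat input has at least $\sigma$ nonzero entries.*

(b) *Suppose that conjugate poles have equal $m_i$. Then every state has an $m$-flat input supported in $\{d,\dots,d+\sigma-1\}$ for some $d\in\{0,\dots,\sigma-1\}$, with*
$$\max_l|u_l|\lesssim\|y\|\lesssim|u_d|. \tag{9}$$

*Proof.* (a) Fix $S\subset\mathbb N_0$ with $|S|<\sigma$. By counting dimensions, there are polynomials $q_i$ with $\deg q_i<m_i$, not all zero, such that
$$\sum_iq_i(t)\lambda_i^{-t}=0\qquad\text{for all }t\in S+1.$$
Every such $t$ is nonzero. We may therefore divide all the $q_i$ by the highest power of $t$ that they share, and so assume that some $q_i(0)\ne0$.

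If an $m$-flat input for $x$ is supported in $S$, then (8) gives
$$0=\sum_lu_l\sum_iq_i(l+1)\lambda_i^{-l-1}=-\sum_iq_i(0)v_i^\top x.$$
The $v_i$ are linearly independent, so $x$ lies in a proper subspace determined by $S$. There are countably many sets $S$, and countably many proper subspaces do not cover $\mathbb R^n$.

(b) The $\sigma$ sequences $t\mapsto t^j\lambda_i^{-t}$, $j<m_i$, form a fundamental system of a linear recurrence with nonzero characteristic roots. Hence (8) has a unique solution $u^{(d)}$ supported in each window $\{d,\dots,d+\sigma-1\}$. This solution is linear in $y$. It is real, because conjugation permutes the equations.

If $y\ne0$, let $d$ be the first index with $u^{(0)}_d\ne0$. Uniqueness gives $u^{(d)}=u^{(0)}$, so $u^{(d)}_d\ne0$. Thus $\max_{d<\sigma}|u^{(d)}_d|$ is a norm of $y$, and a maximizing $d$ satisfies (9). ∎

**Lemma 4.** *Let $p\le s<\infty$ and $q\ge0$. Suppose that for every state $x$ there are a constant $C_x$ and, for all large $N$, $s$-sparse packets $u^N$ under which all test plants started at $x$ satisfy $\|x(k)\|\le C_x(k+1)^q$ for $k\le N$. Then $\delta_N=O(N^q\beta_s^{-N})$.*

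*Proof.* Put $m_i=1+\lfloor\ln|\lambda_i|/\ln\beta_s\rfloor$. Then $|\lambda_i|^{1/m_i}<\beta_s$ for every $i$, so $\sum_im_i>s$ by (7). Take $x$ from Lemma 3(a).

If the claim fails, then $N^q\beta_s^{-N}=o(\eta_N)$ along a subsequence. The test plant with $\theta=0$ gives $|u_l^N|\lesssim(l+1)^q$. After passing to a further subsequence, $u^N$ converges entrywise to a sequence $u$, which is $s$-sparse. By dominated convergence, the functions $f_i^N$ associated with $u^N$ converge uniformly near $0$ to those associated with $u$.

By (5), $|f_i^N|\lesssim N^q|\lambda_i|^{-N}$ on $[0,\eta_N]$. This bound is $o(\eta_N^{m_i-1})$. For $m_i=1$ that is immediate, and for $m_i\ge2$ it follows from $|\lambda_i|\ge\beta_s^{m_i-1}$. Lemma 1 shows that $u$ is $m$-flat for $x$, which contradicts the choice of $x$. ∎

To attain this bound, a flat input must be carried to its end even if further packets arrive in the meantime. The controller therefore has to find out whether the input has begun. The large first entry in (9) lets it read this from the state.

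**Theorem 2.** *Let $p\le s<\infty$.*

(a) *If $s$-sparse policies tolerate $\mathcal P(\delta_N)$, then $\delta_N=O(\beta_s^{-N})$. This holds even if they know the dropouts in advance.*

(b) *There are $s$-sparse policies that tolerate $\mathcal P(\kappa\beta_s^{-N})$ for some $\kappa>0$, with $b_N=0$. They use neither acknowledgments nor the value of $W_m$.*

*Proof.* (a) Fix $x$. Let $w=0$, $t_1=N$ and $x(0)=Rx$ with $R=\max\{1,b_N\}$. The first packet does not depend on $\Delta$. By (3), this packet divided by $R$ satisfies the hypothesis of Lemma 4 with $q=0$.

(b) Put $m_i=\lceil\ln|\lambda_i|/\ln\beta_s\rceil$. Then $|\lambda_i|\le\beta_s^{m_i}$, conjugate poles have equal $m_i$, and $\sigma=\sum_im_i\le s$. Let $L=2\sigma$, $N\ge L$ and $\delta=\kappa\beta_s^{-N}$ with $\kappa\le1$. The implied constants below do not depend on $\kappa$.

*The policy.* Time is divided into rounds, the first starting at $0$. When a round starts at time $t$, the controller computes the input $u$ and the index $d$ of Lemma 3(b) for $x(t)$. We call $u$ the *plan*. At each time $t+l$ of the round, the controller sends $[u_l,\dots,u_{l+N-1}]^\top$.

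At time $t+d+1$, before transmitting, it checks whether
$$|y_1(t+d+1)-\lambda_1y_1(t+d)-u_d|\le|u_d|/2. \tag{10}$$
If so, the round *passes* and lasts through time $t+L-1$. Otherwise it *fails*, and a new round starts at $t+d+1$. All packets are $s$-sparse.

*Wrong decisions involve only small signals.* Call a round *delivered* if a packet is received in $[t,t+d]$. Call a nonzero applied input a *leftover* if it comes from a packet of an earlier round. That earlier round must have failed, since the plan of a passed round ends within it. It must also have been delivered, since one of its packets was received.

Let $Z$ bound the leftovers applied during a given round. By (2) and (9),
$$y_1(t+d+1)-\lambda_1y_1(t+d)=u(t+d)+e,\qquad|e|\lesssim W_m+\delta(\|y(t)\|+Z).$$

Suppose that the round is delivered and fails. Then $u(t+d)=u_d$, so $|u_d|<2|e|$. For large $N$, (9) gives $\|y(t)\|\lesssim W_m+\delta Z$, and hence
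$$\max_l|u_l|\le c_0(W_m+\delta Z)$$
for a constant $c_0$. The first round has no leftovers. Once $c_0\delta\le1/2$, induction over the rounds shows that $Z=2c_0W_m$ bounds all leftovers.

Suppose instead that the round passes without being delivered. Then $|u(t+d)|\le Z$, and (10) gives $|u_d|\le2(Z+|e|)$. In both kinds of wrong decision we conclude that
$$\|y(t)\|+\max_l|u_l|\lesssim W_m. \tag{11}$$

*Contraction.* Let $0=\tau_0<\tau_1<\cdots$ be the starting times of the rounds that are delivered or pass. The other rounds contain no reception. Hence $\tau_{r+1}-\tau_r<L+N$, and $[\tau_r,\tau_{r+1})$ contains at most $L$ receptions.

On this interval, the applied input differs from the plan $u$ computed at $\tau_r$ by $O(W_m)$. If the round is delivered and passes, the only differences are leftovers before its first reception. Otherwise the claim follows from (11).

Since $N\delta\lesssim1$, we have $|\tilde\lambda_i|^l\lesssim|\lambda_i|^l$ for $l\le L+N$. Thus, for $0\le h\le\tau_{r+1}-\tau_r$,
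$$y_i(\tau_r+h)=\tilde\lambda_i^{h}\Big(y_i(\tau_r)+\sum_{l<h}u_l\tilde\lambda_i^{-l-1}\Big)+O(\rho^NW_m). \tag{12}$$
For $h<L$, the first term is $O(\|y(\tau_r)\|)$. For $h\ge L$, the sum contains the whole plan. Flatness and Taylor's theorem then bound the bracket by $O(\delta^{m_i}\|y(\tau_r)\|)$. Since $|\lambda_i|^N\delta^{m_i}\le\kappa$, the first term is $O(\kappa\|y(\tau_r)\|)$.

If $\tau_{r+1}-\tau_r<L$, the round was delivered and failed, so (11) applies. In every case, a sufficiently small $\kappa$ gives
$$\|y(\tau_{r+1})\|\le\tfrac12\|y(\tau_r)\|+O(\rho^NW_m).$$
Together with (9) and (12), this yields
$$\|y(k)\|+|u(k)|\lesssim2^{-r}\|x(0)\|+\rho^NW_m,\qquad\tau_r\le k<\tau_{r+1}.$$
Here $j(k)\le L(r+1)$, so Lemma 2 applies with $\varphi_0=2^{-1/L}$. ∎

**Remark 2.** We have $\beta_p=\rho$. With $H=\prod_i|\lambda_i|$, rounding in (7) gives $H^{1/s}\le\beta_s\le H^{1/(s-p+1)}$. The exponent of the tolerable error is therefore asymptotically inversely proportional to the number of nonzero entries.

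Theorems 1(b) and 2(a) rest on the first packet, which is sent before anything can be learned about $\Delta$. They make no claim about adaptive policies with unrestricted transients.

The next estimate holds for every $N$. It is an elementary inequality of Turán–Nazarov type [14].

**Proposition 1.** *Let $s\in\mathbb N$ and $\eta>0$. If an $s$-sparse packet is applied in full to the undisturbed plants $e^\theta A$, from a common initial state, then*
$$\max_{0\le\theta\le\eta}|y_1(N)|\ge\rho^N\big(e^{-1}\tanh(\eta/2)\big)^s\,|y_1(0)|.$$

*Proof.* Write $f_1(\theta)=y_1(0)+\sum_{j=1}^sc_je^{-k_j\theta}$ with integers $1\le k_1<\dots<k_s$. Let $E$ be the shift of $\theta$ by $h=\eta/s$. The operator $\prod_j(E-e^{-k_jh})$ maps $f_1$ to the constant $y_1(0)\prod_j(1-e^{-k_jh})$. Evaluating at $0$ bounds the modulus of this constant by $\prod_j(1+e^{-k_jh})\max_{[0,\eta]}|f_1|$. Therefore
$$\max_{[0,\eta]}|f_1|\ge|y_1(0)|\prod_j\tanh(k_jh/2).$$
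Since $k_j\ge j$, monotonicity and concavity give $\tanh(k_jh/2)\ge(j/s)\tanh(\eta/2)$. The claim follows from $s!\ge(s/e)^s$ and (5). ∎

Under a pole error of fixed size, a packet with $o(N)$ nonzero entries thus leaves a worst-case amplification of at least $\rho^{N-o(N)}$. This is the exponential rate of the uncontrolled nominal plant.

## V. Memoryless Sparse PPC

A memoryless policy treats every reception as a fresh start. It cannot let the unstable mode overshoot at every state, because the channel could then deliver a packet at each overshoot. This restricts flatness even for dense packets.

Let $\bar{\mathcal G}$ be the set of real power series $g(z)=1+\sum_{k\ge1}g_kz^k$ with all $|g_k|\le1$. Let $\mathcal G$ be the subset with $\sup_{k\ge1}|g_k|<1$.

**Definition 2.** For $s\in\mathbb N\cup\{\infty\}$, let $\mu(\rho,s)$ be the largest order of the zero at $1/\rho$ of
$$h(z)=(1-\rho z)g(z),$$
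over all $g\in\mathcal G$ for which $h$ has at most $s$ nonconstant terms. Define $\bar\mu(\rho,s)$ in the same way with $\bar{\mathcal G}$.

The choice $g=1$ shows that $1\le\mu\le\bar\mu$. Both numbers are finite by Jensen's formula, since $g(0)=1$ and $|g(z)|\le(1-|z|)^{-1}$.

Let $r_k$ be the smallest positive number that is a zero of order at least $k$ of some $g\in\bar{\mathcal G}$. One has $r_1=1/2$. The values $r_2\approx0.64914$ and $r_3\approx0.72788$ were computed in [13]; see also [15, Section 6.1].

**Lemma 5.** *For each $s$, we have $\mu(\rho,s)=\bar\mu(\rho,s)$ for all but countably many $\rho>1$. The value $\mu(\rho,s)$ is always attained with a polynomial $h$. Moreover,*
$$\mu(\rho,\infty)=1+\#\{k:\rho r_k<1\},\qquad\bar\mu(\rho,\infty)=1+\#\{k:\rho r_k\le1\}. \tag{13}$$

*Proof.* Replacing $g(z)$ by $g(\rho'z/\rho)$ shows that $\bar\mu(\rho,s)\le\mu(\rho',s)$ for $1<\rho'<\rho$. Hence $\mu(\cdot,s)$ is nonincreasing and equals $\bar\mu(\cdot,s)$ at its points of continuity.

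Suppose that $g\in\mathcal G$ has a zero of order $k\ge1$ at $1/\rho$. Linear combinations of $z,\dots,z^k$ can take any prescribed value and first $k-1$ derivatives at a point $z_0>0$, with coefficients depending continuously on these data and on $z_0$. For $z_0$ near $1/\rho$, a long truncation of $g$ can therefore be corrected slightly into a polynomial in $\mathcal G$ with a zero of order at least $k$ at $z_0$.

Taking $z_0=1/\rho$ proves the second claim for $s=\infty$; if $\mu=1$, take $g=1$. For finite $s$, the series $h$ is a polynomial by definition.

Taking $z_0<1/\rho$ shows that $\rho r_k<1$. For $g\in\bar{\mathcal G}$, the definition of $r_k$ gives $\rho r_k\le1$. Conversely, let $g$ attain $r_k$. If $\rho r_k\le1$, then $g(\rho r_kz)$ lies in $\bar{\mathcal G}$ and has a zero of order at least $k$ at $1/\rho$. It lies in $\mathcal G$ if $\rho r_k<1$. This proves (13). ∎

Call a state $x$ *$\psi$-good* for a memoryless policy if $v_1^\top x\ne0$ and its nominal predictions satisfy
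$$|v_1^\top\tilde x_l|\le\psi|v_1^\top x|,\qquad1\le l\le N.$$

**Lemma 6.** *Consider $s$-sparse memoryless policies, and let $q\ge0$ and $\psi_N\to\psi\le1$. Suppose that for every large $N$ there is a $\psi_N$-good state $x^N$ whose packet, applied in full from $x^N$, gives $|y_1(N)|\lesssim N^q|v_1^\top x^N|$ on all test plants. Then $\delta_N=O(N^q\rho^{-N/m})$, where $m=\mu(\rho,s)$ if $\psi<1$ and $m=\bar\mu(\rho,s)$ if $\psi=1$.*

*Proof.* Let $u^N$ be the packet and $a_N=v_1^\top x^N$. For $0\le k\le N$, define
$$g_k^N=\operatorname{Re}\big[(\rho/\lambda_1)^k\,v_1^\top\tilde x_k/a_N\big].$$
Then $g_0^N=1$ and $|g_k^N|\le\psi_N$ for $k\ge1$. For $1\le k\le N$, put
$$h_k^N\triangleq g_k^N-\rho g_{k-1}^N=u_{k-1}^N\operatorname{Re}\big[(\rho/\lambda_1)^k/a_N\big].$$
The polynomials $h^N(z)=1+\sum_{k=1}^Nh_k^Nz^k$ have uniformly bounded coefficients and at most $s$ nonconstant terms. By (4) and (5), for $0\le\theta\le\eta_N$,
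$$h^N(e^{-\theta}/\rho)=\operatorname{Re}\big[f_1^N(\theta)/a_N\big]=O(N^q\rho^{-N}). \tag{14}$$

If the claim fails, then $N^q\rho^{-N/m}=o(\eta_N)$ along a subsequence, so (14) is $o(\eta_N^m)$. Pass to a further subsequence on which every $g_k^N$ converges. The limiting series $g$ lies in $\bar{\mathcal G}$, and in $\mathcal G$ if $\psi<1$.

The polynomials $h^N$ converge locally uniformly in the unit disc to $h=(1-\rho z)g$, which has at most $s$ nonconstant terms. By Lemma 1, $h$ has a zero of order at least $m+1$ at $1/\rho$. This contradicts Definition 2. ∎

**Theorem 3.** *Let $s\in\mathbb N\cup\{\infty\}$ and $\mu=\mu(\rho,s)$.*

(a) *If $s$-sparse memoryless policies tolerate $\mathcal P(\delta_N)$, then $\delta_N=O(\rho^{-N/\mu})$.*

(b) *Suppose that $p=1$, or that $\rho\ge2$ and $s\ge p$. Then there are linear $s$-sparse memoryless policies that tolerate $\mathcal P(\kappa\rho^{-N/\mu})$ for some $\kappa>0$, with $b_N=0$.*

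*Proof.* (a) Take $C$ and $\varphi$ from (3). Fix $\psi\in(\varphi,1)$ and $J\in\mathbb N$ such that
$$(\psi/\varphi)^J>\|v_1\|(C\|B\|+1).$$
Let $\Delta=0$, $w=0$ and $x(0)=RB$, where $R=\varphi^{-J}\max\{1,b_N\}$. Then $y_1(0)=R$.

Whenever $x(t_j)$ is not $\psi$-good, the channel can choose $t_{j+1}\le t_j+N$ so that $|y_1(t_{j+1})|>\psi|y_1(t_j)|$. If this happened for $j=0,\dots,J-1$, then (3) would give
$$\psi^JR<|y_1(t_J)|\le\|v_1\|(C\|B\|+1)\varphi^JR,$$
contrary to the choice of $J$. Hence there is a $\psi$-good state $x^N$ with $|v_1^\top x^N|\ge\psi^JR$ and $\|x^N\|\lesssim R$.

The policy is memoryless, so it sends the same packet when $x^N$ is the initial state. Applying (3) to the test plants gives $|y_1(N)|\lesssim R\lesssim|v_1^\top x^N|$. Lemma 6 with $q=0$ proves the claim.

(b) If $\rho\ge2$, then $\mu=1$ by (13), and Theorem 1(a) applies to the linear policy of Remark 1.

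If $p=1$, then $\lambda_1=\pm\rho$. By Lemma 5, choose $g\in\mathcal G$ attaining $\mu$ with $h(z)=\sum_{k=0}^Dh_kz^k$. For $N\ge D$, set
$$U_l(x)=(\lambda_1/\rho)^{l+1}h_{l+1}\,v_1^\top x.$$
Without disturbance, $l$ steps of this packet multiply $y_1$ by
$$\tilde\lambda_1^{\,l}\sum_{k\le l}h_k\Big(\frac{\lambda_1}{\rho\tilde\lambda_1}\Big)^k.$$
Let $\delta=\kappa\rho^{-N/\mu}$ with $\kappa\le1$. For $1\le l<D$, this factor is $\pm g_l+O(\delta)$. For $D\le l\le N$, it is $O(\rho^N\delta^\mu)=O(\kappa)$, because of the zero of $h$ at $1/\rho$.

For small $\kappa$, all these factors are bounded in modulus by some $\varphi_0<1$. Therefore
$$|y_1(k)|\le\varphi_0|y_1(t_j)|+O(\rho^NW_m),\qquad t_j<k\le t_{j+1}.$$
The entries of $U(x(t_j))$ are $O(|y_1(t_j)|)$. Iteration and Lemma 2 complete the proof. ∎

**Remark 3.** For one unstable pole and unrestricted packets, the optimal order changes in steps.

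| Spectral radius | Optimal order of pole error for memoryless policies |
|---|---|
| $\rho\ge2$ | $\rho^{-N}$ |
| $1/r_2\le\rho<2$, where $1/r_2\approx1.540$ | $\rho^{-N/2}$ |
| $1/r_3\le\rho<1/r_2$, where $1/r_3\approx1.374$ | $\rho^{-N/3}$ |

The first row holds for every $p$, and the $\ell^0$ design of [6] attains it. For $p\ge2$ and $\rho<2$, we do not claim that Theorem 3(a) is sharp. Since $\beta_s\to1$, for every plant considered here some policies with memory and a fixed number of nonzero entries tolerate exponentially larger pole errors than all memoryless policies.

## VI. Unconstrained $\ell^1$-$\ell^2$ Sparse PPC

The second design of [6] is
$$U(x)=\arg\min_U\ \|MU-Kx\|^2+\nu\|U\|_1.$$
The matrices $M$ and $K$ are built from $(A,B)$ and positive definite weights, and $M$ has full column rank. The optimality condition gives
$$U(x)=(M^\top M)^{-1}\big(M^\top Kx-\tfrac\nu2\zeta\big),\qquad\|\zeta\|_\infty\le1.$$

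Call a memoryless policy *nearly linear* if $\sup_x\|U(x)-Fx\|<\infty$ for some matrix $F$. The $\ell^1$-$\ell^2$ design is nearly linear for every choice of weights. For such policies we now show that stability itself limits the transient.

For a linear policy $U=Fx$ and an undisturbed plant, let $\Phi_l$ be the matrix that maps $x$ to the state reached after $l$ entries of the packet $Fx$. The next proof uses the classical device of bounding a matrix semigroup through its traces.

**Lemma 7.** *Consider a linear policy on the undisturbed plant $e^\theta A$, where $0\le\theta\le1$. Suppose that every finite product of $\Phi_1,\dots,\Phi_N$ has spectral radius at most one. Then, for all admissible dropouts,*
$$\|x(k)\|\le c\,(k+1)^n\|x(0)\|,\qquad k\in\mathbb N_0,$$
*where $c$ depends only on $(A,B)$.*

*Proof.* In this proof, "bounded" means bounded in terms of $(A,B)$ alone. Let $F_0$ be the first row of $F$, so that $\Phi_1=e^\theta A+BF_0$. The characteristic polynomial of $\Phi_1$ has bounded coefficients. By Ackermann's formula, $F_0$ and $\Phi_1$ are bounded. Schur triangularization then gives $\|\Phi_1^k\|\le c'(k+1)^{n-1}$ with $c'$ bounded.

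The matrix $[B,\Phi_1B,\dots,\Phi_1^{n-1}B]$ is bounded, and it has the same determinant as the reachability matrix of $(e^\theta A,B)$. Its inverse is therefore bounded.

Fix the dropouts, and write $x(k)=\Psi_kx(0)$ and $u(k)-F_0x(k)=G_kx(0)$. Then
$$\Psi_{k+1}=\Phi_1\Psi_k+BG_k. \tag{15}$$
Multiplying by $\Phi_1^j$ and taking traces gives
$$G_k\Phi_1^jB=\operatorname{tr}(\Phi_1^j\Psi_{k+1})-\operatorname{tr}(\Phi_1^{j+1}\Psi_k).$$
Both matrices on the right are products of the $\Phi_l$, so each trace has modulus at most $n$. Taking $j=0,\dots,n-1$ shows that $G_k$ is bounded, uniformly in $k$. The claim follows from (15) by variation of constants. ∎

**Theorem 4.** *Let $s\in\mathbb N\cup\{\infty\}$, and for each $N$ take a nearly linear $s$-sparse policy. Suppose only that, with $w=0$, every trajectory is bounded for all $\Delta\in\mathcal P(\delta_N)$ and all admissible dropouts. Then*
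$$\delta_N=O\big(N^{3n}\rho^{-N/\bar\mu(\rho,s)}\big).$$
*If $p\le s<\infty$, then also $\delta_N=O(N^n\beta_s^{-N})$.*

*Proof.* The linear part $Fx=\lim_{R\to\infty}U(Rx)/R$ is $s$-sparse. Fix a test plant, and suppose that a product of the matrices $\Phi_l$ of this linear part has an eigenvalue $\gamma$ with $|\gamma|>1$ and left eigenvector $a$. Repeat the corresponding dropout pattern periodically. Over one period, the original policy maps $x$ to a state $x^+$ with
$$|a^\top x^+|\ge|\gamma|\,|a^\top x|-b,$$
where $b$ does not depend on $x$. A suitable large initial state then gives an unbounded trajectory, which is excluded.

Hence Lemma 7 applies to the linear part on all test plants. We use this linear policy from now on. The second claim follows from Lemma 4 with $q=n$.

For the first claim, put $\psi_N=1+N^{-1/2}$ and start the nominal plant at $B$. While $x(t_j)$ is not $\psi_N$-good, choose $t_{j+1}$ so that $|y_1(t_{j+1})|>\psi_N|y_1(t_j)|$. If this continued for $N$ receptions, Lemma 7 would give $\psi_N^N\lesssim(N^2+1)^n$, which is false for large $N$.

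There is thus a $\psi_N$-good state with $|v_1^\top x^N|\ge1$ and $\|x^N\|\lesssim N^{2n}$. Applying Lemma 7 from this state gives $|y_1(N)|\lesssim N^{3n}|v_1^\top x^N|$ on all test plants. Lemma 6 with $q=3n$ and $\psi=1$ completes the proof. ∎

**Remark 4.** If $\rho>2$, no tuning of $\ell^1$-$\ell^2$ PPC remains practically stable under pole errors of order larger than $N^{3n}\rho^{-N}$. This holds even if its weights depend on $N$. If $p=1$ and $\rho$ is none of the numbers $1/r_k$, Theorems 3(b) and 4 give the exact exponent of the best stability margin among nearly linear policies with unrestricted packets.

## VII. Numerical Examples

Let $n=1$, $A=a=1.4$, $B=1$ and $N=30$, and write $\tilde a=a+\Delta$. For any weights, the linear part of $\ell^1$-$\ell^2$ PPC is the deadbeat packet $[-ax,0,\dots,0]^\top$. Thus $\Phi_{30}=\Delta\tilde a^{29}$, which exceeds one at $\Delta=6\times10^{-5}$. The loop then has unbounded trajectories.

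Now apply the construction of Theorem 3(b) with $g(z)=1-(az+a^2z^2+a^3z^3)/3$. The packet has two nonzero entries, $U_0=-4ax/3$ and $U_3=a^4x/3$, and
$$\Phi_l=\begin{cases}\tilde a^{\,l-1}(\tilde a-4a/3),&1\le l\le3,\\ \tilde a^{\,l-4}\Delta^2(3\tilde a^2+2a\tilde a+a^2)/3,&4\le l\le30.\end{cases}$$
All these numbers have modulus below $0.94$ when $|\Delta|\le5\times10^{-3}$. Compared with the deadbeat packet, one additional entry enlarges the stability margin more than eightyfold.

The fourth-order plant simulated in [6] has poles near $0.57$, $-0.79$ and $0.32\pm1.35\mathrm i$. Hence $p=2$, $\rho\approx1.384$, $\beta_s=\rho^{1/\lfloor s/2\rfloor}$ and $\mu(\rho,\infty)=3$. As $N$ grows, no memoryless policies tolerate pole errors beyond the order $\rho^{-N/3}$. The policies of Theorem 2 tolerate the order $\rho^{-N/4}$ with eight nonzero entries per packet.

## VIII. Conclusion

We have studied how far the guarantees of [6] extend to constant model errors, for reachable single-input plants with simple unstable poles and no pole on the unit circle. Under a transient bound uniform in $N$, the optimal order of unstructured errors is $\rho^{-N}$ when $n\ge2$. The optimal order of pole errors with $s\ge p$ nonzero entries is $\beta_s^{-N}$. Memoryless policies obey the further limit $\rho^{-N/\mu(\rho,s)}$, which is sharp when $p=1$, or when $\rho\ge2$ and $s\ge p$. For nearly linear policies, the limits on pole errors follow from boundedness alone, with polynomial factors and with $\bar\mu$ in place of $\mu$. The exact memoryless exponent for several unstable poles and $\rho<2$ remains open in general.
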